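# Minimax-optimal elicitation of a concave Von Neumann–Morgenstern utility when only one lottery is paid

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a monotone, concave and Lipschitz Von Neumann–Morgenstern (VNM) utility of $d$ attributes can be elicited when a single lottery is paid and response errors are measured against the real stakes. The questionnaire may be adaptive and arbitrarily long. For a forward-looking decision-maker with Gumbel errors of small scale $\sigma$, the minimax Kolmogorov error has order $\sigma^{1/2}$ for $d=1$, $\sigma^{1/2}\log(1/\sigma)$ for $d=2$, and $(\sigma\log(1/\sigma))^{2/(d+2)}$ for $d\ge3$. For arbitrary errors that cost her at most $\delta$ in expected utility, the orders are $\delta^{1/2}$, $(\delta\log(1/\delta))^{1/2}$ and $\delta^{2/(d+2)}$. Constants depend on $d$ and on the Lipschitz bound, which is assumed to be at least $2$. All these rates are attained by non-adaptive lists of questions with many alternatives, in which an outcome is moved away from an anchor at a quadratic cost. Non-adaptive lists of pairwise comparisons miss the optimal rate in every dimension, and by a power when $d\ge2$. We apply the results to portfolio optimization.

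## 1 Introduction

Expected utility optimization requires a utility function, which must usually be inferred from the choices of a decision-maker (DM). Preference robust optimization combines such choices with structural information, typically monotonicity, concavity and Lipschitz continuity [2, 3]. Recent work designs sequences of lottery comparisons that shrink the resulting ambiguity set [4, 5].

Observed choices contain errors. Chen and Liu [1] add a Gumbel error to expected utility, estimate a non-parametric concave utility by maximum likelihood, and bound its Kolmogorov error. They use the bound to suggest lottery designs, and they leave open errors that depend on the lotteries or have an unknown law. Li and Xu [6] obtain minimax lower bounds for parametric multivariate utilities. These papers lead to a basic question: which questionnaire best protects the elicited utility from response error?

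In [1], every comparison is answered at full stakes, so further questions keep adding information. An incentivized experiment normally pays one randomly selected choice [7–9], and there is evidence that subjects do not treat its questions in isolation [10]. If the error model is applied to the lottery that the DM really receives, each added question dilutes the others. Very different answers may then cost her almost nothing. This is the flat-maximum problem raised by Harrison [11].

Incentive strength has been studied for finite-dimensional types. Feige and Tennenholtz [12] construct lotteries that elicit the utilities of finitely many outcomes. Fiat et al. [13] identify the penalty for misreporting with strong convexity of the value function. They find the optimal, quadratic penalty for a scalar type, and their extension to $n$ items has modulus of order $1/n$. Echenique and Prasad [14] bound the number of questions needed to learn certainty equivalents and beliefs under incentive constraints.

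In this paper, we solve the design problem, up to constants, for the utility class of [1] and its extension to $d$ attributes. We treat Gumbel errors of scale $\sigma$ and arbitrary errors with expected loss at most $\delta$. The table gives the order of the smallest worst-case Kolmogorov error as $\sigma,\delta\to0$. Its last column holds with $t=\sigma$ and with $t=\delta$.

| Attributes | Gumbel errors | Bounded loss | Lower bound for pairwise lists |
|---|---|---|---|
| $d=1$ | $\sigma^{1/2}$ | $\delta^{1/2}$ | $\left(t\log\frac1t\,/\log\log\frac1t\right)^{1/2}$ |
| $d=2$ | $\sigma^{1/2}\log\frac1\sigma$ | $\left(\delta\log\frac1\delta\right)^{1/2}$ | $t^{1/3}$ |
| $d\ge3$ | $\left(\sigma\log\frac1\sigma\right)^{2/(d+2)}$ | $\delta^{2/(d+2)}$ | $t^{1/(d+1)}$ |

The entry for one attribute under bounded loss is elementary and is included for completeness. The contributions are the following.

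- We introduce *anchor questions*, whose answers reveal the gradient of the Moreau envelope of the utility. They attain both columns of optimal rates (Theorems 1 and 2).
- We prove matching lower bounds, including the logarithms, for all adaptive and randomized questionnaires (Theorem 3). The critical case $d=2$ uses a penalty from optimal transport.
- We show that a non-adaptive list of pairwise comparisons cannot attain these rates, whatever its length, lotteries and payment probabilities (Theorem 4).

Several ingredients are borrowed. Anchor questions resemble budget-set experiments [15, 16] and use probability as a currency [17]. Effective resistance is an established tool for estimation from differences [18, 19]. Perturbing a strictly concave function by disjoint bumps is classical in entropy bounds for convex functions [20]. The penalty for $d=2$ is the semi-dual functional of entropic transport [21].

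Section 2 presents the model. Section 3 constructs the questionnaires, and Section 4 proves their optimality. Section 5 treats lists of comparisons. Section 6 gives the application, and Section 7 concludes.

## 2 Utility modeling with response error and a single payment

### 2.1 Utilities and questionnaires

Fix $d\ge1$ and $L\ge2$. Let $Q=[0,1]^d$, with worst outcome $\mathbf 0$ and best outcome $\mathbf 1$. Define
$$\mathcal U=\{u:Q\to\mathbb R \mid u\text{ concave, nondecreasing, }L\text{-Lipschitz},\ u(\mathbf0)=0,\ u(\mathbf1)=1\}.$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $Q$, which gives the Kolmogorov distance. Positive constants $c,C$, and the thresholds implicit in the word "small", depend only on $d$ and $L$. A *lottery* is a finitely supported probability measure $P$ on $Q$, and $P[f]=\int f\,dP$.

**Definition 1 (Questionnaire).** A questionnaire is a finite rooted tree known to the DM. At a choice node she selects a child. At a chance node a child is drawn with fixed probabilities. Each leaf carries a lottery, which is paid. The tree may itself be drawn at random and shown at the outset. An estimator $\hat u$ is a possibly randomized function of the tree and the leaf reached.

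A *list* is the following special case. Question $i$ is a finite set of lotteries. The DM answers all questions, and her answer to question $i$ is then paid with probability $\omega_i>0$, where $\sum_i\omega_i=1$. The questions and the $\omega_i$ do not depend on her answers.

For $f\in C(Q)$ and $\sigma\ge0$, define $V_f$ by backward recursion. It equals $P[f]$ at a leaf carrying $P$, and the expected value of the children at a chance node. At a choice node it equals $\sigma\log\sum_{\text{children}}e^{V_f/\sigma}$, read as the maximum when $\sigma=0$. Put
$$\Phi_\sigma(f)=\mathbb E\,[V_f(\text{root})-V_0(\text{root})].$$
By induction, $\Phi=\Phi_\sigma$ is convex and nondecreasing, and $\Phi(f+s)=\Phi(f)+s$ for constants $s$. We call any functional with these properties a *value functional*. Every value functional is $1$-Lipschitz for $\|\cdot\|$.

### 2.2 Two models of response error

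The DM has utility $u\in\mathcal U$ and satisfies one of the following assumptions.

**Assumption 1 (Gumbel errors).** At each choice node, she adds independent $\mathrm{Gumbel}(0,\sigma)$ errors to the values $V_u$ of the children and selects the largest sum. Thus a child is selected with probability $\exp\{(V_u(\text{child})-V_u(\text{node}))/\sigma\}$.

**Assumption 2 (Bounded loss).** She follows an arbitrary randomized strategy whose expected utility is at least $\Phi_0(u)-\delta$.

Let $\mathcal E_G(\sigma)$ and $\mathcal E_B(\delta)$ be the respective minimax errors. Each is the infimum, over questionnaires and estimators, of the supremum of $\mathbb E\|\hat u-u\|$ over $u\in\mathcal U$ and admissible behavior.

**Remark 1.**

(i) Assumption 1 is the dynamic logit model [22]. In a list it gives independent answers, with probabilities proportional to $\exp(\omega_iP[u]/\sigma)$. For two alternatives, this is the rule of [1] applied to the compound lotteries at stake.

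(ii) Assumption 2 allows errors that are correlated, lottery-dependent or adversarial.

(iii) Both assumptions tie errors to real stakes. Our lower bounds do not apply to a DM who answers every question as though it were certain to be paid.

The rates will be denoted by
$$r_d(t)=\begin{cases}t^{1/2},&d=1,\\ (t\log(e+1/t))^{1/2},&d=2,\\ t^{2/(d+2)},&d\ge3,\end{cases}\qquad 
\tilde r_d(\sigma)=\begin{cases}\sigma^{1/2},&d=1,\\ \sigma^{1/2}\log(1/\sigma),&d=2,\\ (\sigma\log(1/\sigma))^{2/(d+2)},&d\ge3.\end{cases}$$
With $r_d(0)=0$, each $r_d$ is increasing and concave.

## 3 Preference elicitation from anchor questions

### 3.1 Anchor questions and the Moreau envelope

Let
$$Z_0=[-L,1]^d,\qquad Z=[-L-1,2]^d,\qquad \kappa(y,z)=\tfrac12|y-z|^2.$$
On $Q\times Z$ we have $\kappa\le D:=d(L+2)^2/2$. Put $a=1/(1+D)$.

**Definition 2 (Anchor question).** Given an anchor $z\in Z$ and a finite set $G\subset Q$, the DM selects $y\in G$. The corresponding lottery pays $y$, $\mathbf 1$ and $\mathbf 0$ with probabilities $a$, $a(D-\kappa(y,z))$ and $a\kappa(y,z)$, respectively.

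This lottery has expected utility $a(D+u(y)-\kappa(y,z))$. We therefore consider the Moreau envelope
$$\psi_u(z)=\max_{y\in Q}\{u(y)-\kappa(y,z)\},$$
with maximizer $y_u(z)$. It is differentiable, and its gradient $y_u(z)-z$ is $1$-Lipschitz [23]. Strong concavity of the objective gives
$$\psi_u(z)-u(y)+\kappa(y,z)\ge\tfrac12|y-y_u(z)|^2,\qquad y\in Q. \tag{1}$$

The next two lemmas recover $u$ from $\psi_u$, and a function from its increments. We write $\operatorname{osc}$ for the supremum minus the infimum over $Z_0$.

**Lemma 1.** For a bounded function $g$ on $Z_0$, let
$$u_g(y)=\inf_{z\in Z_0}\{g(z)+\kappa(y,z)\}-\inf_{z\in Z_0}\{g(z)+\kappa(\mathbf0,z)\}.$$
Then $\|u_g-u\|\le\operatorname{osc}(g-\psi_u)$ for every $u\in\mathcal U$. In particular, $\|v-u\|\le\operatorname{osc}(\psi_v-\psi_u)$ for $u,v\in\mathcal U$.

*Proof.* At every $y\in Q$, the function $u$ has a supergradient $p\in[0,L]^d$. This is clear in the interior and follows on the boundary by taking limits. For $z=y-p\in Z_0$ we have $y_u(z)=y$. Hence
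$$u(y)=\min_{z\in Z_0}\{\psi_u(z)+\kappa(y,z)\}.$$
Replacing $\psi_u$ by $g$ changes this value by an amount between $\inf(g-\psi_u)$ and $\sup(g-\psi_u)$. Subtracting the change at $\mathbf0$ proves the first claim. The second follows because $u_{\psi_v}=v$. ∎

Put $R_1(n)=n$, $R_2(n)=\log n$, and $R_d(n)=1$ for $d\ge3$. Orient the edges of a cubic grid in the positive coordinate directions, and let $\nabla_ef$ be the increment of $f$ along the edge $e$.

**Lemma 2.** Let $n\ge2$. For each vertex $x$ of $\{0,\dots,n\}^d$ there are numbers $\theta_x(e)$ such that, for every $f$,
$$f(x)-f(0)=\sum_e\theta_x(e)\nabla_ef,\qquad \sum_e\theta_x(e)^2\le CR_d(n).$$

*Proof.* We use the standard random-path argument [18]. Draw $w$ uniformly from $[0,n]^d$ and round the segment from $x$ to $w$ coordinatewise. Almost surely this gives a grid path that uses each edge at most once.

An edge at distance $r$ from $x$ is used only if $w$ lies in a cone with apex $x$ and solid angle at most $C(1+r)^{1-d}$. Its probability of being used is therefore at most $C(1+r)^{1-d}$. The expected signed edge counts thus have squared sum at most
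$$C\sum_{0\le r\le n\sqrt d}(1+r)^{d-1}(1+r)^{2-2d}\le CR_d(n).$$
They represent $\mathbb Ef(\operatorname{round}(w))-f(x)$. Subtract them from the corresponding counts for the vertex $0$. ∎

### 3.2 Elicitation under bounded loss

Fix $\eta\in(0,1)$ and a finite $\eta$-net $G$ of $Q$. Partition $Z$ into congruent cubes of side at most $\eta$, with centres $z_1,\dots,z_K$. Ask one anchor question at each centre, with equal payment probabilities. Given the answers $y_1,\dots,y_K$, solve the convex problem
$$\hat u\in\arg\min_{v\in\mathcal U}F(v),\qquad F(v)=\frac1K\sum_{i=1}^K\big[\psi_v(z_i)-v(y_i)+\kappa(y_i,z_i)\big]. \tag{2}$$
A minimizer exists because $\mathcal U$ is compact and $F$ is continuous. Neither the list nor the estimator uses $\delta$.

**Theorem 1.** Under Assumption 2, the estimator (2) satisfies $\mathbb E\|\hat u-u\|\le Cr_d(\delta+\eta)$.

*Proof.* We first control the gradient of $f=\psi_{\hat u}-\psi_u$, and then its oscillation.

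*Step 1.* Restricting answers to $G$ lowers the optimal expected utility by at most $C\eta$. Hence
$$\mathbb EF(u)\le\delta/a+C\eta. \tag{3}$$
By (1) and $F(\hat u)\le F(u)$,
$$\frac1K\sum_i|\nabla f(z_i)|^2=\frac1K\sum_i|y_{\hat u}(z_i)-y_u(z_i)|^2\le8F(u).$$
Since $\nabla f$ is $2$-Lipschitz,
$$\mathcal D:=\int_Z|\nabla f|^2\le C(F(u)+\eta^2). \tag{4}$$

*Step 2.* Take an integer $n\ge L+2$ and put $h=(L+2)/n$. For $s\in[-L-1,-L-1+h]^d$, the grid $s+h\{0,\dots,n\}^d$ lies in $Z$, and its convex hull contains $Z_0$. Each edge satisfies $(\nabla_ef)^2\le h\int_e|\nabla f|^2$. Averaging over $s$ gives a grid on which
$$\sum_e(\nabla_ef)^2\le d\,h^{2-d}\mathcal D.$$
Multilinear interpolation on this grid approximates $f$ within $Ch^2$. Lemma 2 and the Cauchy–Schwarz inequality now give
$$\operatorname{osc}f\le Ch^2+C\big(R_d(n)h^{2-d}\mathcal D\big)^{1/2}.$$
If $d=1$ or $\mathcal D=0$, let $n\to\infty$. Otherwise take $h\asymp\mathcal D^{1/(d+2)}$, which is possible because $|\nabla f|\le\sqrt d$ implies $\mathcal D\le C$. In every case $\operatorname{osc}f\le Cr_d(\mathcal D)$. The theorem follows from Lemma 1, (3), (4) and Jensen's inequality. ∎

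### 3.3 Elicitation under Gumbel errors

Gumbel errors create two further difficulties. The list must be short, since dilution increases the noise. The answers also reveal a smoothed envelope, whose bias can contain a logarithm. We cancel this logarithm by Richardson extrapolation, asking each question at two different stakes.

**Theorem 2.** Let $0<\sigma_-\le\sigma$, with $\sigma$ small. There are a random list of anchor questions and an estimator such that
$$\mathbb E\|\hat u-u\|\le C\tilde r_d(\sigma)$$
for every $u\in\mathcal U$ and every DM satisfying Assumption 1 with a scale $\sigma^*\in[\sigma_-,\sigma]$. The constant does not depend on $\sigma_-$.

*Proof.* *Step 1: the list.* If $d=1$, take $n=\lceil\sigma^{-1/3}\rceil$ and $m=1$. If $d\ge2$, take
$$n=\lceil(\sigma\log(1/\sigma))^{-1/(d+2)}\rceil,\qquad m=\lceil\log n\rceil.$$
Place a grid of spacing $h=(L+1)/n$ on $Z_0$. On each edge $e$, independently draw $m$ uniform anchors $z_{e,j}$. There are $K\le Cmn^d$ anchors in total.

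Ask each anchor question twice, with payment probabilities $2/(3K)$ and $1/(3K)$. Denote the answers by $y_{e,j}$ and $y'_{e,j}$. Given the anchors, they are independent, with probabilities proportional to $\exp\{(u(y)-\kappa(y,z))/t\}$ for $t=\tau$ and $t=2\tau$, respectively. Here
$$\tau=\frac{3K\sigma^*}{2a}\le Ch^2.$$
In Steps 2–4, suppose that the answers have the corresponding Lebesgue densities on $Q$. Step 5 returns to finite questions.

*Step 2: one answer.* Define
$$\psi^t(z)=t\log\int_Q e^{(u(y)-\kappa(y,z))/t}\,dy.$$
Marginals of log-concave functions are log-concave [24], so $\psi^t$ is concave on $\mathbb R^d$. Differentiation gives
$$\nabla\psi^t(z)=\mathbb Ey-z,\qquad \nabla^2\psi^t(z)=\operatorname{Cov}(y)/t-I.$$
Hence $\nabla\psi^t$ is $1$-Lipschitz. For $s\in\mathbb R^d$, completing the square and using concavity gives
$$\log\mathbb Ee^{s\cdot(y-z)}=\frac{\psi^t(z+ts)-\psi^t(z)}t+\frac{t|s|^2}2\le s\cdot\nabla\psi^t(z)+\frac{t|s|^2}2. \tag{5}$$
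Thus $y-\mathbb Ey$ is sub-Gaussian with variance proxy $t$.

*Step 3: the bias.* Fix $z$, and put
$$\Delta(y)=\psi_u(z)-u(y)+\kappa(y,z),\qquad A(t)=\int_Qe^{-\Delta(y)/t}\,dy.$$
The function $\Delta$ is convex, nonnegative and zero at $y_u(z)$. Therefore $\Delta((y+y_u(z))/2)\le\Delta(y)/2$, and a change of variables gives
$$2^{-d}A(2\tau)\le A(\tau)\le A(2\tau).$$
Since $\psi^t(z)=\psi_u(z)+t\log A(t)$, the function $g=2\psi^\tau-\psi^{2\tau}$ satisfies
$$|g-\psi_u|\le2d\tau\log2\le Ch^2. \tag{6}$$

*Step 4: the estimator.* For an edge $e$ in coordinate direction $i$, let
$$X_e=\frac hm\sum_{j=1}^m(2y_{e,j}-y'_{e,j}-z_{e,j})_i.$$
Given its anchor, a summand has mean $\partial_ig(z_{e,j})$. Hence $\mathbb EX_e=\nabla_eg$. This conditional mean varies by at most $3h$ along $e$. By (5) and Hoeffding's lemma, the variables $X_e-\nabla_eg$ are independent, centred and sub-Gaussian with variance proxy $Ch^4/m$.

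At each grid vertex put $\hat g(x)=\sum_e\theta_x(e)X_e$, and let $x_0$ be the lowest vertex. By Lemma 2, the error $\hat g(x)-g(x)+g(x_0)$ has variance proxy $Ch^4R_d(n)/m$. Consequently,
$$\mathbb E\max_x|\hat g(x)-g(x)+g(x_0)|\le Ch^2R_d(n)^{1/2}.$$
For $d\ge2$, this is the sub-Gaussian maximal inequality over $(n+1)^d$ vertices, with $m\ge\log n$. For $d=1$, the errors are partial sums and Doob's inequality applies.

Extend $\hat g$ multilinearly and set $\hat u=u_{\hat g}$. The interpolation error of $\psi_u$ is at most $Ch^2$. By (6) and Lemma 1,
$$\mathbb E\|\hat u-u\|\le Ch^2R_d(n)^{1/2}\le C\tilde r_d(\sigma).$$

*Step 5: finite questions.* Let $G$ consist of the centres of a partition of $Q$ into congruent cubes of side $\eta\le c\sigma_-$. Before computing $\hat u$, replace each answer by a uniform point of its cube. The resulting density is at most $e^{C\eta/\tau}$ times the density used above. For all answers together, the factor is at most
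$$e^{2CK\eta/\tau}\le e^{C'\eta/\sigma_-}\le2.$$
The expected error therefore at most doubles. ∎

## 4 Lower bounds for arbitrary questionnaires

### 4.1 From flat incentives to estimation error

For a value functional $\Phi$, define the second difference
$$J(u,\varphi)=\Phi(u+\varphi)+\Phi(u-\varphi)-2\Phi(u)\ge0.$$
The same quantity controls both error models.

**Lemma 3.** Fix a questionnaire. Take $(\Phi,t)=(\Phi_\sigma,\sigma)$ under Assumption 1, and $(\Phi,t)=(\Phi_0,\delta)$ under Assumption 2.

(i) If $u\pm\varphi\in\mathcal U$ and $J(u,\varphi)\le t/2$, every estimator has worst-case expected error at least $\|\varphi\|/8$.

(ii) Under Assumption 1, let $\varphi_1,\dots,\varphi_M$ have disjoint supports and norm $\varepsilon$, with $M\ge16$. If $u\pm\varphi_i\in\mathcal U$ and $J(u,\varphi_i)\le\frac14\sigma\log M$ for all $i$, every estimator has worst-case expected error at least $\varepsilon/8$.

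*Proof.* Under Assumption 2, consider a strategy that is optimal for $u$. Its losses for $u+\varphi$ and $u-\varphi$ are nonnegative and sum to $J(u,\varphi)$. It is therefore admissible for both utilities, and one of them is estimated with expected error at least $\|\varphi\|$.

Under Assumption 1, let $\mathbb P_v$ be the law of the observation under utility $v$, and let $\bar P_v$ be the law of the paid outcome. At a choice node, $\sigma$ times the logarithm of the choice probability is the increment of $V_v$. At a chance node, the increment of any $V_f$ has mean zero. Summing along the path gives
$$\sigma\,\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_f)=\bar P_v[v-f]-\Phi(v)+\Phi(f). \tag{7}$$
Take $v=u+\varphi/2$. Adding (7) for $f=u$ and for $f=u+\varphi$ gives
$$\sigma\,\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_u)\le\Phi(u+\varphi)-2\Phi(v)+\Phi(u)\le J(u,\varphi).$$
The last step uses $3\Phi(u)\le2\Phi(v)+\Phi(u-\varphi)$.

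In (i), Pinsker's inequality bounds the total variation distance between $\mathbb P_u$ and $\mathbb P_v$ by $1/2$. The two expected errors then sum to at least $\|u-v\|/2=\|\varphi\|/4$.

In (ii), the utilities $u+\varphi_i/2$ are $\varepsilon/2$ apart. By Fano's inequality [25], every test among them has average error probability at least
$$1-\frac{\max_i\mathrm{KL}(\mathbb P_{u+\varphi_i/2}\,\|\,\mathbb P_u)+\log2}{\log M}\ge\frac12.$$
Apply this to the test that selects the utility nearest to $\hat u$. ∎

### 4.2 Every value functional has flat directions

We use the base utility
$$u_0(y)=\frac1{2d}\sum_{i=1}^d(3y_i-y_i^2).$$
Its partial derivatives lie in $[\frac1{2d},\frac3{2d}]$, and its Hessian is $-I/d$. With $\bar y$ the average of the coordinates of $y$, put
$$Hf(y)=f(y)-(1-\bar y)f(\mathbf0)-\bar yf(\mathbf1).$$
The operator $H$ preserves concavity, and $Hf$ vanishes at $\mathbf0$ and $\mathbf1$.

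**Proposition 1.** For every value functional and every small $\varepsilon$, there are $u\in\mathcal U$ and functions $\varphi_1,\dots,\varphi_M$ with disjoint supports such that $u\pm\varphi_i\in\mathcal U$, $\|\varphi_i\|=\varepsilon$, and
$$J(u,\varphi_i)\le Cs_d(\varepsilon),\qquad s_d(\varepsilon)=\begin{cases}\varepsilon^2,&d=1,\\ \varepsilon^2/\log(1/\varepsilon),&d=2,\\ \varepsilon^{1+d/2},&d\ge3.\end{cases}$$
Here $M\ge1$ if $d=1$, and $M\ge\varepsilon^{-1/4}$ if $d\ge2$.

Both parts of the proof maximize $\Phi$ minus a penalty. At a maximizer, the second differences of the penalty bound those of $\Phi$.

*Proof for $d\ne2$.* Partition $Q$ into $N=n^d$ congruent cubes. In the interior of each, place a rescaled copy $b_i$ of a fixed smooth nonnegative bump of height one. There is $c_0>0$ such that $u_0+\sum_is_ib_i\in\mathcal U$ whenever $\max_i|s_i|\le c_0/n^2$. Take
$$(n,q)=(1,\lfloor c_0/\varepsilon\rfloor)\ \text{ if }d=1,\qquad (n,q)=(\lfloor\sqrt{c_0/\varepsilon}\rfloor,1)\ \text{ if }d\ge3.$$
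For $t\in\{-q,\dots,q\}^N$, let $u_t=u_0+\varepsilon\sum_it_ib_i\in\mathcal U$. Choose $t$ to maximize $\Phi(u_t)-\lambda|t|^2$, where $\lambda=2\varepsilon/(Nq)$.

Comparison with $t=0$ gives $\lambda|t|^2\le q\varepsilon$, so $|t|^2\le Nq^2/2$. At least $N/2$ coordinates therefore satisfy $|t_i|<q$. For each of them, comparison with the two neighbors of $t$ in that coordinate gives
$$J(u_t,\varepsilon b_i)\le2\lambda\le Cs_d(\varepsilon).\qquad∎$$

For $d=2$, bumps of a single width miss the logarithm, and we must perturb at many scales at once. The difficulty is that a constrained maximizer may lie on the boundary of the concavity constraint. We choose a penalty whose unconstrained maximizer is automatically close to a concave function.

*Proof for $d=2$.* Put $\tau=8\varepsilon$, $h=\varepsilon^{1/3}$ and $\rho=\varepsilon^{1/6}$.

*Step 1: the penalized problem.* Partition $[-1,2]^2$ into $N\le C\tau^{-2}$ congruent squares of diameter at most $\tau$, with centres $y^1,\dots,y^N$. Identify $w\in\mathbb R^N$ with a step function, and let $\bar w=N^{-1}\sum_iw_i$. Let $S$ be convolution with a fixed smooth probability density rescaled to be supported in the disc of radius $h$, followed by restriction to $Q$. Then
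$$\|Sf\|_{C^2}\le Ch^{-2}\sup_{[-1,2]^2}|f|. \tag{8}$$
Define $Tw=u_0+\frac18HSw$ and
$$\Gamma(w)=\Phi(Tw)+\tfrac18\big(Sw(\mathbf0)+Sw(\mathbf1)\big)+\tfrac34\bar w,$$
$$\Psi(w)=\tau\int_{[0,1]^2}\log A_w(p)\,dp,\qquad A_w(p)=\sum_ie^{(w_i-p\cdot y^i)/\tau}.$$
Since $\Phi$ commutes with adding constants,
$$\Gamma(w)-\tfrac34\bar w=\Phi\Big(u_0+\tfrac18\big[Sw+\bar y\,Sw(\mathbf0)+(1-\bar y)Sw(\mathbf1)\big]\Big). \tag{9}$$
The right side is nondecreasing in $w$ and is at most $\Phi(u_0)+\frac14\max_iw_i$. Also, $\Psi(w)\ge\max_iw_i-4$. Hence
$$\Gamma(w)-\Psi(w)\le\Phi(u_0)+4-\tfrac34\big(\max_iw_i-\bar w\big).$$
The difference $\Gamma-\Psi$ is continuous and unchanged when a constant is added to $w$. It therefore attains its maximum. Fix a maximizer $w$.

*Step 2: the maximizer gives an admissible utility.* Let $\pi_p(i)=e^{(w_i-p\cdot y^i)/\tau}/A_w(p)$. By (9), increasing $w_i$ raises $\Gamma$ at rate at least $3/(4N)$. Maximality gives
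$$m_i:=\partial_i\Psi(w)=\int_{[0,1]^2}\pi_p(i)\,dp\in\Big[\frac3{4N},1\Big].$$
Taking logarithms, we obtain $w_i=v(y^i)+\tau\log m_i$, where
$$v(y)=-\tau\log\int_{[0,1]^2}e^{-p\cdot y/\tau}A_w(p)^{-1}\,dp.$$
This function is concave, and its gradient lies in $[0,1]^2$. Thus $|w-v|\le C\tau\log(1/\tau)$ on $[-1,2]^2$. By (8),
$$\|Sw-Sv\|_{C^2}\le C\varepsilon^{1/3}\log(1/\varepsilon).$$

The function $u_0+\frac18HSv$ has partial derivatives in $[\frac18,\frac78]$ and Hessian at most $-I/2$. For small $\varepsilon$, it follows that $u=Tw$ belongs to $\mathcal U$. So does $u+\varphi$ whenever $\varphi$ vanishes at $\mathbf0$ and $\mathbf1$ and $\|\varphi\|_{C^2}\le C\varepsilon^{1/3}$.

*Step 3: logarithmic bumps.* Let
$$\chi(y)=\min\Big\{1,\frac{\log_+(\rho/|y|)}{\log(\rho/(2h))}\Big\},\qquad \int_{\mathbb R^2}|\nabla\chi|^2=\frac{2\pi}{\log(\rho/(2h))}\le\frac C{\log(1/\varepsilon)}.$$
For $x\in B=[\frac13,\frac23]^2$, put $\xi^x_i=\tau\chi(y^i-x)$ and $\varphi_x=\frac18S\xi^x$. For small $\varepsilon$ we have $0\le\varphi_x\le\varphi_x(x)=\varepsilon$, and $\varphi_x$ is supported in the open disc of radius $2\rho$ about $x$. By (8) and Step 2,
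$$T(w\pm\xi^x)=u\pm\varphi_x\in\mathcal U.$$

The terms of $\Gamma$ other than $\Phi(Tw)$ are linear. Maximality of $w$ therefore gives the first inequality in
$$J(u,\varphi_x)\le\Psi(w+\xi^x)+\Psi(w-\xi^x)-2\Psi(w)\le\frac{e^2}\tau\int_{[0,1]^2}\operatorname{Var}_{\pi_p}(\xi^x)\,dp. \tag{10}$$
For the second inequality, differentiate $\Psi(w+s\xi^x)$ twice. The result is $\tau^{-1}$ times an integrated variance under tilted weights. For $|s|\le1$, these weights are at most $e^2\pi_p$.

*Step 4: averaging over the location.* For all $y,y'\in\mathbb R^2$,
$$\int_{\mathbb R^2}\big(\chi(y-x)-\chi(y'-x)\big)^2dx\le|y-y'|^2\int|\nabla\chi|^2.$$
Let $\Sigma_p$ be the covariance matrix of $y^i$ when $i\sim\pi_p$. A variance is half the expected squared difference of two independent copies, so
$$\int_B\operatorname{Var}_{\pi_p}(\xi^x)\,dx\le\tau^2\operatorname{tr}\Sigma_p\int|\nabla\chi|^2.$$
The mean of the $j$th coordinate under $\pi_p$ lies in $[-1,2]$, and its derivative in $p_j$ is $-(\Sigma_p)_{jj}/\tau$. Hence $\int_{[0,1]^2}\operatorname{tr}\Sigma_p\,dp\le6\tau$. Substitution in (10) yields
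$$\int_BJ(u,\varphi_x)\,dx\le\frac{C\varepsilon^2}{\log(1/\varepsilon)}.$$
By Markov's inequality, $J(u,\varphi_x)\le Cs_2(\varepsilon)$ on at least half of $B$. A maximal $4\rho$-separated subset of that set has at least $c\rho^{-2}\ge\varepsilon^{-1/4}$ points. The corresponding bumps have disjoint supports. ∎

### 4.3 The minimax rates

**Theorem 3.** For every $d\ge1$ and $L\ge2$, and all small $\sigma,\delta>0$,
$$\mathcal E_G(\sigma)\asymp\tilde r_d(\sigma),\qquad \mathcal E_B(\delta)\asymp r_d(\delta).$$

*Proof.* The upper bounds are Theorem 2 and Theorem 1 with $\eta=\delta$. For the lower bounds, apply Proposition 1 to the value functional of the questionnaire, with $c$ sufficiently small in the choices below.

Under Assumption 2, take $\varepsilon=cr_d(\delta)$. Then $Cs_d(\varepsilon)\le\delta/2$, and Lemma 3(i) applies. The same argument covers Assumption 1 when $d=1$.

Under Assumption 1 with $d\ge2$, take $\varepsilon=c\tilde r_d(\sigma)$. Then
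$$Cs_d(\varepsilon)\le\tfrac1{16}\sigma\log(1/\varepsilon)\le\tfrac14\sigma\log M,$$
and Lemma 3(ii) applies. ∎

**Remark 2.**

(i) Adaptivity does not improve the order of the error, since the optimal designs are lists.

(ii) Under Gumbel errors, the optimal rate for one attribute is reached with $O(\sigma^{-1/3})$ questions. Further questions can improve only the constant.

## 5 Lists of pairwise comparisons

Anchor questions offer many alternatives. We now show that pairwise lists cannot replace them.

**Theorem 4.** Let $t=\sigma$ under Assumption 1, or $t=\delta$ under Assumption 2, with $t$ small.

(a) For every list with at most $k$ alternatives per question, every estimator has worst-case expected error at least $c(t/k)^{1/(d+1)}$.

(b) If $d=1$ and $k=2$, this error is at least $c\big(t\log(1/t)/\log\log(1/t)\big)^{1/2}$.

(c) Under Assumption 2, some pairwise list attains error $C\delta^{1/(d+1)}$ if $d\ge2$, and $C\delta^{1/2}\log(1/\delta)$ if $d=1$.

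*Proof.* Up to an additive constant, the value functional of a list is $\mathbb E\sum_i\omega_iG_i(f)$. Here $G_i(f)$ is $\max_PP[f]$ under Assumption 2, and $(\sigma/\omega_i)\log\sum_Pe^{\omega_iP[f]/\sigma}$ under Assumption 1, with $P$ ranging over question $i$. For (a) and (b), we construct a random pair $(u,\varphi)$ and bound the expected second difference of each $G_i$.

(a) Let $\rho<1/3$, and draw $x$ uniformly from $[\frac13,\frac23]^d$. The functions
$$u_0-\frac1{8d}H|\cdot-x|,\qquad u_0-\frac1{8d}H\max\{|\cdot-x|,\rho\}$$
are concave and normalized, with partial derivatives in $[\frac1{4d},\frac7{4d}]$ almost everywhere. They belong to $\mathcal U$ and have the form $u\pm\varphi$, where
$$\varphi(y)=\frac{(\rho-|y-x|)_+}{16d}.$$
The second difference of $G_i$ is at most $2\sum_PP[\varphi]$, and $\mathbb E_xP[\varphi]\le C\rho^{d+1}$ for every lottery $P$. Some $x$ therefore gives $J(u,\varphi)\le Ck\rho^{d+1}$. Apply Lemma 3(i) with $\rho=c(t/k)^{1/(d+1)}$.

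(b) *Step 1: a random pair.* Let $n\ge2$ and $\varepsilon\le n^{-n}/32$. For an interval $I$, let $b_I$ be the symmetric tent of height one supported on $I$. Let $k_I(y)$ be minus the sum of the distances from $y$ to the two endpoints and the midpoint of $I$. For $|s|\le1/2$, the function $k_I+s|I|b_I$ is concave and $3$-Lipschitz.

Draw $x$ uniformly from $[0,1]$. For $j=1,\dots,n$, let $I_j$ be the $n$-adic interval of length $h_j=n^{-j}$ containing $x$. Independently draw $s_1,\dots,s_n$ uniformly from $[-\frac14,\frac14]$, and set
$$u(y)=y+\frac1{8n}\sum_{j=1}^nH(k_{I_j}+s_jh_jb_{I_j})(y),\qquad \varphi=\frac\varepsilon n\sum_{j=1}^nb_{I_j}.$$
Adding $\pm\varphi$ changes each $s_j$ by at most $1/4$, so $u\pm\varphi\in\mathcal U$.

*Step 2: one comparison.* For a question $\{W,Y\}$, put $\mu=W-Y$. Then $G_i(f)=Y[f]+g(\mu[f])$, where $g$ is convex with slopes in $[0,1]$. Consequently, for every real $b$,
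$$\int_{\mathbb R}[g(s+b)+g(s-b)-2g(s)]\,ds\le b^2.$$
Write $\beta_I=|\mu[b_I]|$, $\beta_j=\beta_{I_j}$ and $\beta^*=\max_jh_j\beta_j$. Given $x$ with $\beta^*>0$, the variable $\mu[u]$ has density at most $16n/\beta^*$. If $\beta^*=0$, the second difference vanishes. With the convention $0/0=0$, its expectation is therefore at most
$$\frac{16\varepsilon^2}n\,\mathbb E\frac{(\sum_j\beta_j)^2}{\beta^*}. \tag{11}$$

*Step 3: the expectation in (11) is at most $16$.* Since $|\mu|$ has mass at most two, $\mathbb E\beta_j\le2h_j$. For $i<j$ we have $\beta_i\beta_j/\beta^*\le\beta_j/h_i$. The cross terms thus contribute at most $4\sum_{i<j}n^{i-j}\le8$.

Among the $n$-adic intervals of levels $1,\dots,n$, call $I$ a *record* if $\beta_I>2\beta_{I'}$ for every $I'\supsetneq I$. If $I_j$ is not a record, then $\beta^*\ge nh_j\beta_j/2$. Such diagonal terms contribute at most $\sum_j2\mathbb E\beta_j/(nh_j)\le4$.

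Since $\beta_j^2/\beta^*\le\beta_j/h_j$, the remaining terms contribute at most $\sum_{I\text{ record}}\beta_I$. Every record contains an inclusion-minimal record $I_0$. The values $\beta_I$ of the records containing a given $I_0$ sum to at most $2\beta_{I_0}$. Minimal records have disjoint interiors, so the total is at most $4$.

*Step 4: conclusion.* We have shown that $\mathbb EJ(u,\varphi)\le256\varepsilon^2/n$. The variable $\varphi(x)\in[0,\varepsilon]$ has mean $\varepsilon/2$, so it is at least $\varepsilon/4$ with probability at least $1/3$. Some realization therefore satisfies
$$\|\varphi\|\ge\varepsilon/4,\qquad J(u,\varphi)\le768\varepsilon^2/n.$$
Take the largest $n$ with $n^n\le t^{-1/4}$, so that $n\asymp\log(1/t)/\log\log(1/t)$. Put $\varepsilon=(tn/1536)^{1/2}$. For small $t$ we have $\varepsilon\le n^{-n}/32$, and Lemma 3(i) applies.

(c) For $j=1,\dots,n$ and $y\in Q\cap2^{-j}\mathbb Z^d$, let $y^-$ be $y$ rounded down to the grid of level $j-1$. At level one, take $y^-=\mathbf0$. The increment $\Delta=u(y)-u(y^-)$ lies in $[0,\ell_j]$, where $\ell_j=\min\{1,L\sqrt d\,2^{1-j}\}$.

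Divide $[0,\ell_j]$ into equal cells of length at most $\delta$. For each cell midpoint $q$, compare two lotteries. The first pays $y$ or $\mathbf0$ with equal probabilities. The second pays $y^-$, $\mathbf1$ and $\mathbf0$ with probabilities $\frac12$, $\frac q2$ and $\frac{1-q}2$. Their utility difference is $(\Delta-q)/2$.

Let $\hat\Delta$ be $\ell_j$ times the fraction of these questions in which the first lottery is chosen. For a given $\hat\Delta$, the loss is smallest when those choices occur at the lowest values of $q$. Integrating over $q$ shows that the average loss is at least $(\hat\Delta-\Delta)^2/(4\ell_j)-\delta$.

Put $\Omega=\sum_{j\le n}2^{j(d-1)/2}$. Give level $j$ total payment probability $2^{j(d-1)/2}/\Omega$, divided equally among its questions. Assumption 2 implies
$$\mathbb E\sum_j\sum_y2^{-j(d-1)/2}(\hat\Delta-\Delta)^2\le C\Omega\delta.$$
To estimate $u(y)$, round $y$ down to level $n$ and add the estimated increments along its chain to $\mathbf0$. The Cauchy–Schwarz inequality gives
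$$\mathbb E\|\hat u-u\|\le C(\Omega\sqrt\delta+2^{-n}).$$
Choose $2^{-n}\asymp\delta^{1/(d+1)}$. ∎

## 6 Utility maximization with application to portfolio optimization

Over any family of lotteries, a maximizer of $P[\hat u]$ has regret at most $2\|\hat u-u\|$. Theorems 1 and 2 therefore bound the regret simultaneously for all later decisions.

These bounds have the optimal order. Suppose a rule has regret at most $\varepsilon$ in every choice between a sure outcome $y$ and the lottery paying $\mathbf1$ with probability $q$ and $\mathbf0$ otherwise. Let $\hat u(y)$ be the supremum of the values $q$ at which it selects $y$, or zero if there are none. Then $\|\hat u-u\|\le\varepsilon$, so Theorem 3 also bounds the expected largest regret from below.

Regular portfolio problems allow a better guarantee. Let $d=1$, let $\mathcal X$ be a compact convex set of portfolios, and let $\xi$ be the vector of returns. Suppose that the wealth $X_x=x^\top(\mathbf1+\xi)$ lies in $[0,1]$ for every $x\in\mathcal X$.

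**Proposition 2.** Suppose that Assumption 2 holds, that $u(y)+\gamma y^2/2$ is concave for some $\gamma>0$, and that every $X_x$ has a density bounded by $B$. Let $\hat x$ maximize $\mathbb E_\xi\hat u(X_x)$ over $\mathcal X$, with $\hat u$ given by (2). Then
$$\mathbb E\Big[\max_{x\in\mathcal X}\mathbb E_\xi u(X_x)-\mathbb E_\xi u(X_{\hat x})\Big]\le\frac{CB}\gamma(\delta+\eta).$$

*Proof.* For $v\in\mathcal U$, concavity gives
$$\psi_v(z)=-\frac{z^2}2+\int_0^1(v'(y)-y+z)_+\,dy.$$
The integral of the last term over $z\in Z$ is $\frac12\int_0^1(v'(y)-y+2)^2dy$. With $v=(u+\hat u)/2$, it follows that
$$\frac14\int_0^1(\hat u'-u')^2=\int_Z(\psi_u+\psi_{\hat u}-2\psi_v)\le C\big(F(u)+F(\hat u)-2F(v)+\eta\big).$$
The inequality replaces the integral of a Lipschitz function by its Riemann sum. Since $F(v)\ge0$, (3) gives $\mathbb E\int_0^1(\hat u'-u')^2\le C(\delta+\eta)$.

Write $\hat X=X_{\hat x}$. Both $u$ and $\hat u$ are almost surely differentiable at $\hat X$. Optimality and dominated convergence give $\mathbb E_\xi[\hat u'(\hat X)(X_x-\hat X)]\le0$ for every $x\in\mathcal X$. Hence
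$$\begin{aligned}\mathbb E_\xi[u(X_x)-u(\hat X)]&\le\mathbb E_\xi\Big[(u'-\hat u')(\hat X)(X_x-\hat X)-\frac\gamma2(X_x-\hat X)^2\Big]\\&\le\frac B{2\gamma}\int_0^1(\hat u'-u')^2.\end{aligned}$$
Maximize over $x$ and take the expectation over the answers. ∎

## 7 Conclusion

When one lottery is paid and errors depend on the real stakes, the accuracy of utility elicitation is limited however many questions are asked. We have found the order of this limit for monotone, concave and Lipschitz utilities in every dimension, both for Gumbel errors and for arbitrary errors of bounded cost. Anchor questions attain it, and pairwise lists do not.

Some questions remain. We have not optimized the dependence on $d$ and $L$. For pairwise lists, our bounds match only under bounded loss with $d\ge2$. Finally, the results are theoretical and assume that the error scale is the same across question formats. Whether people answer anchor questions as accurately as pairwise comparisons has to be tested experimentally.
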